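# The Number of Steps in Matching Logic Certificates for Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arusoaie and Lucanu certify syntactic unification in Matching Logic by replaying the unification algorithm, with at least one proof step for each decomposition. We ask how few steps a certificate can have. We use the same proof system, counting every propositional tautology as one step, over a fixed finite one-sorted signature of injective symbols, one of which has arity at least two. We show that unifiable terms of size $n$ with $v$ variables have a certificate with $O(v+\alpha(n))$ steps, where $\alpha$ is the inverse Ackermann function. Its size is polynomial in that of the certified pattern. In the worst case $\Omega(v)$ steps are necessary. If substitution and equality elimination are used only as in first-order logic, and two selector symbols are available, then the worst case for $2\le v\le n$ is exactly $\Theta(v+\log^* n)$. We leave open whether $\alpha(n)$ can be removed.

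## 1 Introduction

Matching Logic (ML) [17] is a logic for program semantics whose formulas, called *patterns*, denote sets. Terms are patterns too, so unification can be expressed by conjunction. Arusoaie and Lucanu [2] proved that, for injective symbols,

$$t_1\land t_2\;\leftrightarrow\;t_1\land\phi^\sigma, \tag{1}$$

where $\phi^\sigma$ is the conjunction of the bindings of the most general unifier $\sigma$. They also showed how to turn a run of the Martelli–Montanari algorithm [12] into a *certificate*, that is, a formal proof of (1).

For example, let $\langle\_,\_\rangle$ be an injective pairing, and consider the lists

$$L_0(z)=z,\qquad L_{i+1}(z)=\langle y,L_i(z)\rangle .$$

The terms $L_m(x)$ and $L_m(y)$ have the most general unifier $\{x\mapsto y\}$. Every run of the algorithm decomposes $m$ times, so its replay has at least $m$ steps. One may expect this to be unavoidable, since $m$ different instances of injectivity are involved. We show that a proof can obtain all these instances together, however irregular the terms are.

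*Contributions.* Fix a finite one-sorted signature of injective symbols with a symbol of arity at least two. We count steps in the proof system used in [2], where every tautology is an axiom. A proof is *term-based* if it uses substitution and equality elimination as first-order logic does (Definition 2). For terms of total size at most $n$ with at most $v$ variables, $2\le v\le n$, the worst cases are as follows.

| Certificates | Number of steps | Where to find it |
|---|---|---|
| replay of the algorithm | $\Omega(n)$, already for $v=2$ | the example above |
| unrestricted | $O(v+\alpha(n))$ | Theorem 1 |
| unrestricted | $\Omega(v)$ | Theorem 2, Corollary 1 |
| term-based, with two selector symbols | $\Theta(v+\log^* n)$ | Theorems 1–3, Corollary 1 |

Thus the optimum is $\Theta(v)$ whenever $v\ge\alpha(n)$. The gap between $\alpha$ and $\log^*$ comes from a distinctive feature of ML: equality elimination applies to arbitrary patterns.

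The upper bounds concern steps, not symbols. Our certificates have polynomial size, but we do not claim that they are smaller files than those of [2].

**Paper organisation.** Section 2 fixes the setting. Section 3 gives short proofs of a least number principle. Section 4 uses them to generate certificates, and Section 5 proves the lower bounds. Section 6 discusses earlier work.

## 2 Preliminaries

### 2.1 Syntactic Unification

Throughout, $\Sigma$ is a fixed finite one-sorted signature containing a symbol $g$ of arity at least two. We put $\langle a,b\rangle\triangleq g(a,\dots,a,b)$. All hidden constants depend only on $\Sigma$.

A *problem* is a pair $t_1,t_2$ of unifiable $\Sigma$-terms, together with an idempotent most general unifier $\sigma$ that involves only their variables. The algorithm of [12] returns such a unifier. The size $n$ of the problem is the total size of $t_1$ and $t_2$. The term $t_1\sigma$ has size $2^{O(n)}$, because its depth is at most $n$ (see [4]). We write $\phi^\sigma\triangleq\bigwedge_{x\in\mathrm{dom}\,\sigma}x=x\sigma$.

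Logarithms have base two. We use the increasing functions

$$A_1(i)=2^i,\qquad A_{j+1}(i)=A_j^{\,i}(1),$$

where the superscript denotes iteration, and put $\alpha(n)=\min\{j\mid A_j(3)\ge n\}$. Replacing $n$ by $2^{O(n)}$ increases $\alpha(n)$ and $\log^*n$ by at most a constant.

### 2.2 Matching Logic

Patterns are built from variables by symbols, $\neg$, $\land$ and $\exists$. Under a valuation, a variable denotes a singleton, symbols act pointwise on sets, and $\neg,\land,\exists$ denote complement, intersection and union. A model satisfies a pattern if the pattern denotes the whole carrier under every valuation.

The definedness pattern $\lceil\varphi\rceil$ denotes the carrier if $\varphi$ is nonempty, and the empty set otherwise. As usual,

$$\forall x.\varphi\triangleq\neg\exists x.\neg\varphi,\qquad t\in\varphi\triangleq\lceil t\land\varphi\rceil,\qquad(\varphi=\varphi')\triangleq\neg\lceil\neg(\varphi\leftrightarrow\varphi')\rceil .$$

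We write $\{u\mid\theta\}$ for $\exists u.(u\land\theta)$. When $\theta$ is a predicate, this denotes the set of all $u$ that satisfy $\theta$. Patterns are taken up to renaming of bound variables, and substitution avoids capture. An empty conjunction is a fixed closed tautology, and an empty disjunction is its negation.

As in [2], the specification $F$ consists of the universal closures of $\lceil x\rceil$ and, for each $f\in\Sigma$, of

$$\exists y.f(\vec x)=y,\qquad f(\vec x)=f(\vec y)\to\textstyle\bigwedge_i x_i=y_i .$$

The specification $F^\pi$ adds two unary *selectors* $\pi_1,\pi_2$, with the closures of $\exists y.\pi_i(x)=y$ and $\pi_i\langle x_1,x_2\rangle=x_i$ as axioms. A *term* may contain selectors; a $\Sigma$-term does not.

**The proof system.** We use the system of [17], with the usual freshness conditions.

| Rule | Statement |
|---|---|
| R1 | all propositional tautologies |
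| R2 | from $\varphi_1$ and $\varphi_1\to\varphi_2$ infer $\varphi_2$ |
| R3 | $(\forall x.\varphi_1\to\varphi_2)\to(\varphi_1\to\forall x.\varphi_2)$, with $x$ not free in $\varphi_1$ |
| R4 | from $\varphi$ infer $\forall x.\varphi$ |
| R5 | $(\forall x.\varphi)\land(\exists y.\varphi'=y)\to\varphi[\varphi'/x]$ |
| R5′ | $\exists y.x=y$ |
| R6 | $\varphi=\varphi$ |
| R7 | $(\varphi_1=\varphi_2)\land\varphi[\varphi_1/x]\to\varphi[\varphi_2/x]$ |
| R8 | from $\varphi$ infer $\forall x.x\in\varphi$, and conversely, with $x$ not free in $\varphi$ |
| R9 | $(x\in y)=(x=y)$ |
| R10 | $(x\in\neg\varphi)=\neg(x\in\varphi)$ |
| R11 | $(x\in(\varphi_1\land\varphi_2))=((x\in\varphi_1)\land(x\in\varphi_2))$ |
| R12 | $(x\in\exists y.\varphi)=\exists y.(x\in\varphi)$ |
| R13 | $(x\in f(\ldots\varphi_i\ldots))=\exists y.(y\in\varphi_i\land x\in f(\ldots y\ldots))$ |

We count the duality $\exists x.\varphi\leftrightarrow\neg\forall x.\neg\varphi$ among the quantifier axioms. The system is sound and complete: a pattern is provable from a specification with definedness if and only if it holds in all models of that specification [17].

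**Definition 1 (Certificate).** A *certificate* for a problem is a proof of (1). Its *steps* are its lines, and its *size* is its number of symbols.

**Definition 2 (Term-based proof).** A proof is *term-based* if:

- in each instance of R5, $\varphi'$ is a term;
- in each instance of R7, either $\varphi_1$ and $\varphi_2$ are terms, or no free occurrence of $x$ in $\varphi$ lies below a symbol or a quantifier.

**The first-order reading.** Let $U$ be the quantifier-free first-order theory consisting of the injectivity and selector laws. Its models are the models of $F^\pi$. Following [17], for a fresh variable $r$ we define a first-order formula $\varphi^r$ saying that $r$ matches $\varphi$. The translation commutes with $\neg,\land,\exists$, and

$$t^r\triangleq(r=t),\qquad\lceil\varphi\rceil^r\triangleq\exists y.\varphi^y,\qquad f(\vec\varphi)^r\triangleq\exists\vec y.\Big(\bigwedge_i\varphi_i^{y_i}\land r=f(\vec y)\Big).$$

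The first clause is used for all terms, and the last only for non-terms. The translation commutes with substitution of terms for variables.

## 3 From Tautologies to a Least Number Principle

All proofs in this section are from $F^\pi$, and they use R13 only for the definedness symbol.

### 3.1 Schemas

We first show that a fixed semantic argument costs a fixed number of steps, even when it is applied to large patterns.

A *schema* has finitely many premises and a conclusion. These are built by $\neg,\land,\exists,\lceil\_\rceil$ from terms and from *letters* $P(\vec t)$ with terms as arguments. A letter denotes an arbitrary map from tuples of elements to sets. The schema is *sound* if every model of $F^\pi$ and interpretation of the letters that satisfy the premises also satisfy the conclusion.

An *instance* replaces each $P(\vec t)$ by $\varphi_P[\vec t/\vec z]$, for a chosen pattern $\varphi_P$. The free variables of $\varphi_P$ other than $\vec z$ must not occur in the schema. Any shared variables are therefore arguments of the letters, though we often omit them.

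**Lemma 1.** *For each sound schema there is a constant $k$ such that, in every instance, the conclusion has a term-based derivation from the premises with at most $k$ steps. Each step has size linear in the sizes of the patterns $\varphi_P$.*

*Proof.* For a fixed term $t$, the pattern $\exists y.t=y$ follows from R5′, the functionality axioms and R5, by induction on $t$. With these patterns, the term-based instances of R1–R7 and duality form a complete Hilbert calculus for first-order logic with equality.

Next, $r\in\_$ commutes provably with $\neg,\land,\exists$ by R10–R12. Here R7, in a propositional context, turns equalities into equivalences. R9, R4 and R5 give $r\in t\leftrightarrow r=t$. The definedness axiom and R8 give $r\in\lceil y\rceil$, so R13 gives $r\in\lceil\varphi\rceil\leftrightarrow\exists y.y\in\varphi$.

Translate a letter $P(\vec t)$ as the atom $r\in P(\vec t)$. By induction on a pattern $\varphi$ of the schema, we obtain a fixed derivation of $(r\in\varphi)\leftrightarrow\varphi^r$. By R8, $\varphi$ and $\varphi^r$ are then derivable from each other.

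Soundness says that the translated conclusion follows in first-order logic from $U$ and the closures of the translated premises. Gödel's completeness theorem gives a fixed derivation of this. Finally, rename the auxiliary variables and replace the letters throughout. Every step remains a term-based step. ∎

### 3.2 Ranks and numerals

A *ranking* in the variable $z$ is a list $\rho_0,\rho_1,\dots$ of finitely many patterns such that "exactly one $\rho_i$ holds" is a tautology. We write $\rho_i(a)$ for $\rho_i[a/z]$ and read it as "$a$ has rank $i$".

Reserve three variables $c,d,o$. We regard an element $u$ as a stack with *entries* $e_j(u)\triangleq\pi_1\pi_2^{j-1}(u)$, for $j\ge1$. Put

$$0\triangleq\langle d,d\rangle,\qquad su\triangleq\langle c,u\rangle .$$

For a *cap* $N\ge1$, let $|u|$ be the number of leading entries equal to $c$, counted up to $N$. This is the rank given by

$$\nu_l(u)\triangleq\bigwedge_{j\le l}(e_j(u)=c)\land e_{l+1}(u)\ne c\quad(l<N),\qquad\nu_N(u)\triangleq\bigwedge_{j\le N}(e_j(u)=c).$$

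Any numerical condition $R$ on ranks can be written as a table:

$$[R(|a_1|,\dots,|a_k|)]\;\triangleq\;o\in\bigvee_{\vec\imath\in R,\ \vec\imath\le N}\ \bigwedge_j\nu_{i_j}(a_j).$$

We call this pattern a *bracket*. Brackets may also mix two rankings. The prefix $o\in\_$ makes a bracket a predicate even when its table is treated as a letter.

An *arithmetic fact* is a Boolean combination of a bounded number of brackets that is true for all values of the ranks. It has a proof with $O(1)$ steps. Indeed, the same combination of the tables is a tautology, and Lemma 1 distributes $o\in\_$ over it.

The following patterns also take $O(1)$ steps:

$$c\ne d\to[|0|=0],\qquad[|u|<N]\to[|su|=|u|+1]. \tag{2}$$

The first is a fixed consequence of the selector laws. For the second, write the table of $|u'|=|u|+1$ as $D(\pi_1u',\pi_2u',u)$. Then $D(c,u,u)$ follows tautologically from $c=c$ and the table of $|u|<N$. Since $\pi_1(su)=c$ and $\pi_2(su)=u$, Lemma 1 gives the claim.

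Each semantic argument below uses (2) and a fixed finite list of arithmetic facts. With tables treated as letters, it is therefore one sound schema, independent of $N$.

### 3.3 Cuts

For a pattern $X$, define

$$\mathrm{Cut}_N(X)\triangleq c\ne d\ \land\ 0\in X\ \land\ \forall u\in X.\,(su\in X\land[|u|<N]).$$

This pattern is the same for every cap that is at least $N$. No cut exists, because it would contain $s^N0$. Our aim is to prove this in few steps. With cap $N$, put

$$\mathrm{Short}_j(X,X')\triangleq\mathrm{Cut}_N(X)\to\big(\mathrm{Cut}_N(X')\land\forall u\in X'.\exists b\in X.[|b|\ge A_j(|u|)]\big).$$

A *context* $\Gamma$ is a pattern with a distinguished free variable, and $\Gamma X$ is the result of substituting $X$ for that variable. Our first context is the Gentzen–Solovay shortening of a cut (see [6, 16]), with tables in place of arithmetic:

$$\Gamma_1X\triangleq\{u\mid\forall a\in X.\exists b\in X.[|b|\ge|a|+2^{|u|}]\}.$$

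**Lemma 2.** *For every pattern $X$, $\mathrm{Short}_1(X,\Gamma_1X)$ has a term-based proof with $O(1)$ steps.*

*Proof.* Assume $\mathrm{Cut}_N(X)$. Taking $b=sa$ shows that $0\in\Gamma_1X$.

Let $u\in\Gamma_1X$. Taking $a=0$ gives $b\in X$ with $|b|\ge2^{|u|}$. Hence $|u|<N$, and so $|su|=|u|+1$. Given any $a\in X$, two uses of $u\in\Gamma_1X$ give $b,b'\in X$ with $|b|\ge|a|+2^{|u|}$ and $|b'|\ge|b|+2^{|u|}$. Then $|b'|\ge|a|+2^{|su|}$, so $su\in\Gamma_1X$. Apply Lemma 1. ∎

The next lemma iterates a context along a cut. It is the only place in this section where we leave the term-based fragment.

**Lemma 3.** *For each cap $N$ there are contexts $\Gamma_j$, $j\ge1$, such that for every pattern $X$, $\mathrm{Short}_j(X,\Gamma_jX)$ has a proof with $O(j)$ steps.*

*Proof.* Let $\Gamma=\Gamma_j$. We define $\Gamma_{j+1}$ and derive its property from a *single* instance of the property of $\Gamma$, in a number of steps independent of $j$, $N$ and $X$. Put

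$$Y(q,Z)\triangleq\Big\{a\ \Big|\ o\in\bigvee_{l\le N}\big(\nu_l(q)\land a\in\Gamma^lZ\big)\Big\},\qquad X_p\triangleq Y(p,X),$$

where $a,p,q$ are fresh. Thus $X_p$ stands for $\Gamma^{|p|}X$. We use these premises:

- (a) $[|q|=0]\to Y(q,Z)=Z$, for $Z$ equal to $X$ or $\Gamma X_p$;
- (b) $[|q'|=|q|+1]\to Y(q',X_p)=Y(q,\Gamma X_p)$;
- (c) $[|p|=|p'|]\to(X_p=X_{p'}\land\Gamma X_p=\Gamma X_{p'})$;
- (d) $Z=Z'\to Y(q,Z)=Y(q,Z')$, for $(Z,Z')$ equal to $(X_p,X)$ or $(\Gamma X_p,X_{p'})$;
- (e) $\mathrm{Short}_j(X_p,\Gamma X_p)$.

In (a), the table of the hypothesis tautologically implies that the long disjunction is equivalent to $a\in Z$. In (b) and the first half of (c), it tautologically implies that the two long disjunctions are equivalent. For (b) this uses that $\Gamma^l(\Gamma Z)$ is literally $\Gamma^{l+1}Z$. Lemma 1 turns these tautologies into the stated equalities. R6 and R7 then give (d) and the rest of (c). Premise (e) is the inductive call.

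The recursion equation $X_{sp}=\Gamma X_p$ is not among the premises, so we recover it on a cut. Define

$$\begin{aligned}
B(u)&\triangleq\forall p.\,\big([|p|<|u|]\to X_{sp}=\Gamma X_p\big),\\
J(q)&\triangleq\forall p,u.\,\big([|u|=|p|+|q|]\land B(u)\to Y(sq,X_p)=\Gamma X_u\big),\\
K(u)&\triangleq\mathrm{Cut}_N(X_u)\land\forall a\in X_u.\exists b\in X.[|b|\ge A_j^{|u|}(|a|)],\\
\Gamma_{j+1}X&\triangleq\{u\mid u\in X\land J(u)\land B(u)\land K(u)\}.
\end{aligned}$$

Assume $\mathrm{Cut}_N(X)$.

*Zero belongs to $\Gamma_{j+1}X$.* If $|u|=|p|$, then (b), (a) and (c) give

$$Y(s0,X_p)=Y(0,\Gamma X_p)=\Gamma X_p=\Gamma X_u .$$

This proves $J(0)$. The pattern $B(0)$ holds vacuously, and $K(0)$ holds because $X_0=X$.

*If $q\in X$ and $J(q)$, then $J(sq)$.* Let $|u|=|p|+|sq|$ and $B(u)$. Then $|p|<|u|$, so $X_{sp}=\Gamma X_p$ and $|u|=|sp|+|q|$. Since $sq\in X$, we also have $|ssq|=|sq|+1$. By (b), (d) and $J(q)$,

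$$Y(ssq,X_p)=Y(sq,\Gamma X_p)=Y(sq,X_{sp})=\Gamma X_u .$$

*If $u\in\Gamma_{j+1}X$, then $su\in\Gamma_{j+1}X$.* We already have $su\in X$ and $J(su)$. Apply $J(u)$ to $0$ and $u$, which is possible by $B(u)$. This gives $Y(su,X_0)=\Gamma X_u$. By (a) and (d), the left side equals $X_{su}$, so

$$X_{su}=\Gamma X_u .$$

By (c), $X_{sp}=\Gamma X_p$ holds for every $p$ with $|p|=|u|$. Together with $B(u)$, this proves $B(su)$.

By (e), $X_{su}$ is a cut, and each $a\in X_{su}$ has an $a'\in X_u$ with $|a'|\ge A_j(|a|)$. By $K(u)$ there is $b\in X$ with $|b|\ge A_j^{|u|}(|a'|)$. Since $A_j$ is increasing, $|b|\ge A_j^{|su|}(|a|)$. This proves $K(su)$.

*Conclusion.* The set $\Gamma_{j+1}X$ is contained in $X$, so it is a cut. For $u$ in this set, apply $K(u)$ to $a=s0$. We obtain $b\in X$ with $|b|\ge A_j^{|u|}(1)=A_{j+1}(|u|)$.

This argument treats the tables and the five patterns $X$, $X_p$, $\Gamma X_p$, $Y(q,X_p)$, $Y(q,\Gamma X_p)$ as letters. It is the same schema for all $j$ and $N$, so Lemma 1 applies. ∎

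We say that a family of patterns has *$(v,N)$-short proofs* if it has both:

- term-based proofs with $O(v+\log^*N)$ steps;
- unrestricted proofs with $O(v+\alpha(N))$ steps.

Here $N\ge2$, and both proofs must have size polynomial in $v$, $N$ and the size of the pattern.

**Lemma 4.** *The patterns $\neg\mathrm{Cut}_N(X)$ have $(0,N)$-short proofs.*

*Proof.* Lemma 2 gives

$$\mathrm{Cut}_N(X)\to\mathrm{Cut}_{\lceil\log N\rceil}(\Gamma_1X)$$

in $O(1)$ steps. Repeat this with the smaller cap. After $\log^*N$ rounds we reach $\mathrm{Cut}_1$, which contradicts (2). Each round multiplies the size of the pattern by a constant and adds tables of size $N^{O(1)}$. This gives the term-based proof.

For the unrestricted proof we may assume that $N$ is large. Stop after three rounds, at $\mathrm{Cut}_M(X')$ with $M=\Theta(\log\log\log N)$. Apply Lemma 3 with cap $M$ and $j=\alpha(M)$. The cut $\Gamma_jX'$ contains $sss0$. Hence $X'$ has an element of rank at least $A_j(3)\ge M$, a contradiction. This takes $O(\alpha(N))$ steps.

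To bound the size, let $S_i$ be the size of $\Gamma_i$ with cap $M$. Then $S_1=M^{O(1)}$ and $S_{i+1}\le S_i^{O(M)}$. There are at most $j\le M$ inductive calls, each enlarging its argument by a factor of at most $S_j$. Thus every step is larger than $X'$ by a factor of at most

$$S_j^{O(M)}\le2^{2^{O(M^2)}}=N^{o(1)}.$$ ∎

**Lemma 5 (Least number principle).** *Let $\rho_0,\dots,\rho_{N-1}$ be a ranking, and put $z'\prec z\triangleq\bigvee_{i<j}(\rho_i(z')\land\rho_j(z))$. Then $\neg\forall z.\exists z'.z'\prec z$ has $(0,N)$-short proofs.*

*Proof.* Choose $c,d,o$ outside the ranking, and write $\|a\|$ for the rank that it gives to $a$. Put

$$X\triangleq\{u\mid\exists a.[\|a\|+|u|<N]\}.$$

Suppose that some $o$ matches $\forall z.\exists z'.z'\prec z$. Then every $a$ has an $a'$ with $[\|a'\|<\|a\|]$. In particular the model has two distinct elements, which we take as $c$ and $d$.

Now $0\in X$, and every $u\in X$ has $|u|<N$. Replacing $a$ by $a'$ shows that $u\in X$ implies $su\in X$. So $X$ is a cut. The required pattern therefore follows from $\neg\mathrm{Cut}_N(X)$ by a fixed sound schema. Apply Lemmas 1 and 4. ∎

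## 4 Generating Proofs

Let $\psi(z_1,\dots,z_\ell)$ be the conjunction of:

- reflexivity, symmetry and transitivity of equality;
- $f(z_1,\dots,z_\kappa)=f(z_{\kappa+1},\dots,z_{2\kappa})\leftrightarrow\bigwedge_i z_i=z_{\kappa+i}$, for each $f\in\Sigma$ of arity $\kappa$;
- $(z_1\land z_2)\leftrightarrow(z_1\land(z_1=z_2))$.

This fixed pattern holds in all models of $F$, so it has a term-based proof by Lemma 1. We generate a certificate in two stages. The first proves many instances of $\psi$ at once. The second derives (1) from them by one tautology.

**Stage 1.** We build terms on a stack, one symbol at a time, and apply Lemma 5 to the length of a shortest failing construction.

**Lemma 6.** *Let $T$ be a nonempty finite set of $\ell$-tuples of $\Sigma$-terms, with $v$ variables in all. Let $N-2$ be the largest total size of a tuple. Then $\Omega\triangleq\bigwedge_{\vec t\in T}\psi(\vec t)$ has $(v,N)$-short proofs from $F^\pi$.*

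*Proof.* Take as alphabet $\Sigma$ together with the $v$ variables, the latter having arity zero. Let $z$ be fresh and write $e_j$ for $e_j(z)$.

Suppose that $z$ occurs in a pattern $\Phi$ only inside entries. For $f$ in the alphabet, of arity $\kappa$, let $f\cdot\Phi$ result from the simultaneous replacement

$$e_1\mapsto f(e_1,\dots,e_\kappa),\qquad e_{j+1}\mapsto e_{j+\kappa}\quad(j\ge1).$$

For words $w$, define $\psi_\varepsilon\triangleq\psi(e_1,\dots,e_\ell)$ and $\psi_{wf}\triangleq f\cdot\psi_w$. Each replacement expands the leftmost unfinished subterm of the tuple. Hence, if $w$ is the concatenation of the prefix notations of $\vec t$, then $\psi_w$ is literally $\psi(\vec t)$. Let $W$ be the set of all prefixes of these words, for $\vec t\in T$.

Rank $z$ by the least length of a word $w\in W$ for which $\psi_w$ fails, and by $N-1$ if there is none. This is a ranking whose patterns $\rho_i$ are Boolean combinations of the $\psi_w$. Its relation $z'\prec z$ has the form $P(\pi_1z',\pi_2z',z)$. Put

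$$\Theta_f\triangleq P\big(f(e_1,\dots,e_\kappa),\pi_2^\kappa z,z\big),\qquad\text{which is}\qquad\bigvee_{i<j}\big((f\cdot\rho_i)\land\rho_j\big).$$

The witness $z'=\langle f(e_1,\dots,e_\kappa),\pi_2^\kappa z\rangle$ shows that

$$\Theta_f\to\exists z'.z'\prec z$$

is an instance of a sound schema. One schema serves for all the variables, so these implications take $O(v+1)$ steps together.

We claim that $\psi_\varepsilon\land\neg\Omega\to\bigvee_f\Theta_f$ is a tautology. Under a truth assignment satisfying its left side, choose a shortest $w\in W$ with $\psi_w$ false. It has the form $w'f$ and some length $j\ge1$, and $\rho_j$ is true. Since $w'\in W$ and $f\cdot\psi_{w'}$ is false, $f\cdot\rho_i$ is true for some $i\le j-1$. So $\Theta_f$ is true.

The fixed pattern $\psi_\varepsilon$ is provable by Lemma 1. We thus obtain $\neg\Omega\to\exists z'.z'\prec z$ in $O(v+1)$ steps. As $z$ does not occur in $\Omega$, Lemmas 5 and 1 give $\Omega$. All the patterns have polynomial size, because $W$ has at most $N$ words per tuple. ∎

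**Stage 2.** Fix a problem. Let $\mathcal S$ be the set of subterms of $t_1,t_2$, and let $\mathcal T$ contain $\mathcal S$ and the subterms of $t_1\sigma$. The next lemma is the standard unification closure argument [4].

**Lemma 7.** *The pattern (1) is a tautological consequence of the instances $\psi(\vec t)$ with $\vec t\in\mathcal T^\ell$.*

*Proof.* Take a truth assignment satisfying these instances, and write $u\approx u'$ if it makes $u=u'$ true. This is an equivalence relation on $\mathcal T$. Two terms with the same head symbol are related exactly when their arguments are. By the last conjunct of $\psi$, it suffices to show that $t_1\approx t_2$ if and only if $\phi^\sigma$ is true.

If $\phi^\sigma$ is true, then $u\approx u\sigma$ for all $u\in\mathcal S$, by induction on $u$. Hence $t_1\approx t_1\sigma=t_2\sigma\approx t_2$.

Conversely, let $t_1\approx t_2$. Put $u,u'\in\mathcal S$ in the same class if $u\approx u'$ and $u\sigma=u'\sigma$. Non-variable terms of one class have the same head, and their corresponding arguments lie in the same classes.

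Define $\theta[u]$ by induction on the size of $u\sigma$. If the class of $u$ contains $f(u_1,\dots,u_\kappa)$, put $\theta[u]=f(\theta[u_1],\dots,\theta[u_\kappa])$. Otherwise let $\theta[u]$ be a fixed variable of the class. The substitution $x\theta=\theta[x]$ satisfies $u\theta=\theta[u]$ on $\mathcal S$, so it unifies $t_1$ and $t_2$. Since $\sigma$ is idempotent and most general, $\sigma\theta=\theta$.

We show $u\approx u\sigma$ by the same induction. If the class of $u$ contains $f(\vec u)$, then $u\approx f(\vec u)\approx f(\vec u\sigma)=u\sigma$. Otherwise $u\sigma\theta=u\theta$ is a variable. Then $u\sigma$ is a variable $y\in\mathcal S$ with $\theta[y]=\theta[u]$, so $y$ lies in the class of $u$. In particular $\phi^\sigma$ is true. ∎

**Theorem 1 (Short certificates).** *Over $\Sigma$, and in the system of Section 2.2, every problem of size $n$ with $v$ variables has*

1. *a certificate from $F$ with $O(v+\alpha(n))$ steps;*
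2. *a term-based certificate from $F^\pi$ with $O(v+\log^*n)$ steps.*

*Both have size polynomial in the size of (1).*

*Proof.* Apply Lemma 6 to $T=\mathcal T^\ell$, and then Lemma 7. Here $N=2^{O(n)}$. The size of $t_1\sigma$ is at most quadratic in that of (1), so $N$ and the size of $\Omega$ are polynomial in it. This gives both bounds from $F^\pi$.

It remains to remove the selectors from the unrestricted certificate. Put

$$\chi_1(q,a)\triangleq(\exists b.q=\langle a,b\rangle)\lor(a=q\land\neg\exists b,b'.q=\langle b,b'\rangle),$$

and define $\chi_2$ in the same way with $\langle b,a\rangle$ in place of $\langle a,b\rangle$. Throughout the proof, replace $\pi_i(\varphi)$ by

$$\{a\mid\exists q.(q\in\varphi\land\chi_i(q,a))\}.$$

This replacement increases size linearly, and it commutes with connectives, quantifiers and substitution. Since R13 was used only for definedness, every rule instance remains a rule instance. By injectivity, the four selector axioms become fixed consequences of $F$. By completeness, they have fixed proofs. ∎

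*Remark 1.* The large instances of R1 hide no hard search. The one from Lemma 7 is checked by propagating Horn clauses. The others are instances of fixed tautologies, or are checked by running through polynomially many words and tuples of ranks.

## 5 Lower Bounds

We prove both lower bounds for certificates from $F^\pi$. They therefore hold for certificates from $F$ as well.

### 5.1 The cost of variables

**Theorem 2.** *If neither $t_1$ nor $t_2$ is a variable, then every certificate from $F^\pi$ has at least $|\mathrm{dom}\,\sigma|/2$ steps.*

*Proof.* Call a variable *principal* in a step if it is generalised by R4, or if it is the whole pattern $\varphi'$ of R5, $\varphi_1$ or $\varphi_2$ of R7, or $\varphi_i$ of R13. A step has at most two principal variables. We show that every $x\in\mathrm{dom}\,\sigma$ is principal somewhere.

Suppose that $x$ is not. Let $x'$ be a variable that does not occur in the proof. Define $\varphi^\dagger$ by changing to $x'$ those free occurrences of $x$ that are immediate arguments of a symbol.

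Choose bound variables and substitution placeholders distinct from $x$ and $x'$. Then $\dagger$ commutes with connectives and quantifiers, and it fixes the axioms of $F^\pi$, which are closed. Moreover,

$$(\varphi[\varphi'/z])^\dagger=\varphi^\dagger[\varphi'^\dagger/z]\qquad\text{whenever $\varphi'$ is not $x$.}$$

In R13, the argument $\varphi_i$ is not $x$, so it becomes $\varphi_i^\dagger$ on both sides. The other arguments also change in the same way on both sides. Hence $\dagger$ maps the certificate to a proof.

The variable $x$ does not occur on the right of a binding of $\sigma$. On the left of $x=x\sigma$, it lies immediately below a connective. So the new proof ends with

$$t_1[x'/x]\land t_2[x'/x]\ \leftrightarrow\ t_1[x'/x]\land\phi^\sigma .$$

Evaluate this pattern in the algebra of $\Sigma$-terms, with suitable selectors. Send $x'$ to $x\sigma$, send $x$ to itself, and send every other variable $z$ to $z\sigma$. The left side denotes $\{t_1\sigma\}$. The right side is empty, because $x=x\sigma$ fails. This contradicts soundness. ∎

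### 5.2 The cost of size in term-based proofs

Let $H$ be the following complete first-order calculus, where $\exists$ abbreviates $\neg\forall\neg$. Its axioms are the formulas of $U$, all tautologies, and all formulas

$$t=t,\qquad t=t'\land\theta[t/z]\to\theta[t'/z],\qquad(\forall y.\theta)\to\theta[t/y].$$

Its rules are modus ponens and generalisation: from $\theta'\to\theta$ infer $\theta'\to\forall y.\theta$, where $y$ is not free in $\theta'$.

**Lemma 8.** *If $\varphi$ has a term-based proof from $F^\pi$ with $k$ steps, then $\varphi^r$ has an $H$-proof with $O(k)$ lines.*

*Proof.* Translate the proof line by line. The translation commutes with substitution of terms. So R5 reduces to instantiation, and R7 for terms reduces to the equality axiom of $H$, in $O(1)$ lines each. An instance of R7 in a propositional context follows tautologically from

$$(\varphi_1=\varphi_2)^r\to(\varphi_1^r\leftrightarrow\varphi_2^r).$$

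R1 and R2 translate to tautologies and modus ponens.

Every remaining axiom or rule translates to an instance of one of finitely many first-order inferences that are sound over $U$, with letters for formulas and terms. For R13 we distinguish the symbol, the position, and which arguments are terms. Each of these inferences has a fixed $H$-derivation. ∎

A set of formulas *entails* $G$ if every structure and valuation that satisfy it also satisfy $G$. The next lemma is a variant of known bounds for Herbrand's theorem [13, 14]. We give a proof, by the substitution method [1, 9], because $H$ replaces equal terms inside a quantified formula in a single line.

**Lemma 9.** *A quantifier-free formula $G$ with an $H$-proof of $k$ lines is entailed by at most $A_2(O(k))$ substitution instances of $U$.*

*Proof.* *Removing quantifiers.* Consider a formula $\forall y.\theta$. Replace each maximal term occurrence that contains none of its bound variables by a separate parameter. The result is its *matrix*, and the replaced terms are its *arguments*. Substituting terms for free variables changes only the arguments.

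At most $k$ matrices belong to formulas $\forall y.\theta$ displayed in instantiation axioms or generalisations. List them as $\forall y.\theta_j(y,\vec p)$, in nondecreasing order of their number of quantifiers. Take a new function symbol $w_j$ for each.

Define a quantifier-free formula $\theta^*$ by recursion on the number of quantifiers. The map $*$ fixes atoms and commutes with connectives. If $\forall y.\theta$ has the $j$th matrix and arguments $\vec s$, put

$$(\forall y.\theta)^*\triangleq\theta^*[w_j(\vec s)/y].$$

If its matrix is not listed, let $(\forall y.\theta)^*$ be true. This map commutes with substitution. The formula $Q_j(y,\vec p)\triangleq\theta_j^*$ contains $w_i$ only for $i<j$. An instantiation axiom becomes a *critical formula* for $w_j$:

$$Q_j(w_j(\vec s),\vec s)\to Q_j(t,\vec s). \tag{3}$$

The *data* of (3) are $t$ and $w_j(\vec s)$. The data of an instance of $U$ are its substituted terms. The *weight* of a set of such formulas is its cardinality plus the number of distinct subterms of its data headed by some $w_i$.

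The image of line $i$ is entailed by such a set of weight at most $2^i$. Indeed, tautologies and equality axioms become valid formulas. For modus ponens, take the union of two earlier sets. For generalisation, substitute $w_j(\vec s)$ for $y$ in an earlier set. This adds at most one to the weight, since $\vec s$ contains no new symbols.

*Removing the new symbols.* Suppose that a set $\Delta$ of weight at most $K$ entails $G$ and involves only $w_1,\dots,w_j$. We eliminate $w=w_j$. It occurs in none of $Q_1,\dots,Q_j$, so it enters $\Delta$ only through the data.

List the subterms of the data headed by $w$ as $\epsilon_1,\dots,\epsilon_p$, with subterms first. Here $p\le K$. For $w$-free terms $\vec b=b_1,\dots,b_p$, let $\{\vec b\}$ denote the replacement of each outermost $\epsilon_i$ by $b_i$. Fix a variable $x$ and define

$$T_0=\{x\},\qquad T_{h+1}=T_h\cup\big\{t\{\vec b\}\ \big|\ \vec b\in T_h^p,\ \text{$t$ as in a formula (3) of $\Delta$ for $w$}\big\}.$$

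Put $T=T_{2^K}$. Let $\Delta'$ consist of all $\gamma\{\vec b\}$, where $\vec b\in T^p$ and $\gamma\in\Delta$ is not a critical formula for $w$. Its members are instances of $U$ and critical formulas for $w_1,\dots,w_{j-1}$.

We claim that $\Delta'$ entails $G$. Take a structure and valuation satisfying $\Delta'$. Interpret $w$ by a finite table, initially empty, with the value of $x$ as default. While some formula (3) of $\Delta$ for $w$ is false, enter the current value of $t$ at the current value of $\vec s$.

Every entry falsifies $Q_j$, and $Q_j$ does not depend on $w$. So a false formula (3) always has a new key, and entries are never overwritten.

Record by $p$ bits which of $\epsilon_1,\dots,\epsilon_p$ have their argument values in the table. At an update, consider the first $\epsilon_i$ whose argument values equal the new key. The earlier terms keep their values and their bits, while bit $i$ changes from $0$ to $1$. The bit string thus increases lexicographically, and the process stops after fewer than $2^K$ updates.

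After $h$ updates, every value of $w$ is the value of a term of $T_h$. At the end, all critical formulas for $w$ hold. Every other $\gamma\in\Delta$ has the truth value of some $\gamma\{\vec b\}\in\Delta'$. So $\Delta$ holds, and hence so does $G$, which does not contain $w$.

Finally, $|T_{h+1}|\le(K+1)|T_h|^K$ gives $\log|T|\le(K+1)^{2^K}$. Each subterm of the new data headed by some $w_i$ has the form $u\{\vec b\}$, where $u$ is such a subterm of the old data and $\vec b\in T^p$. So $\Delta'$ has weight at most $K|T|^K$.

One elimination therefore costs a fixed number of exponentials. We start with weight $2^k$ and eliminate at most $k$ symbols. ∎

**Theorem 3.** *Every term-based certificate from $F^\pi$ for $L_m(x)$ and $L_m(y)$ has $\Omega(\log^*m)$ steps.*

*Proof.* Let the certificate have $k$ steps. Apply Lemma 8 and instantiate $r$ by $L_m(x)$. We obtain an $H$-proof with $O(k)$ lines of

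$$G\triangleq\big(L_m(x)=L_m(y)\to x=y\big).$$

By Lemma 9, it suffices to show that $\Omega(m)$ instances of $U$ are needed to entail $G$.

Let $M$ be the algebra of $\Sigma$-terms over $x,y$. Let the selectors return the first and last argument of a term headed by $g$, and fix all other terms. For $i<m$, obtain $M_i$ from $M$ by changing one value:

$$g(y,\dots,y,L_i(x)):=L_{i+1}(y).$$

Give $x$ the value $x$ and all other variables the value $y$. Then $G$ is false in every $M_i$. An instance of $U$ can be false in $M_i$ only if one of its substituted terms has the value $L_i(x)$ there.

The map $u\mapsto u[y/x]$ is a homomorphism from $M_i$ to $M$. So if a term has the value $L_i(x)$ in $M_i$, then it has the value $L_i(y)$ in $M$ when all variables are sent to $y$. For a given term this determines $i$.

An instance of $U$ has a bounded number of substituted terms, so it is false in a bounded number of the $M_i$. A set entailing $G$ must contain a false instance for each of the $m$ structures. ∎

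**Corollary 1.** *Let $2\le v\le n$, and consider problems over $\Sigma$ of size at most $n$ with at most $v$ variables. In the worst case, the least number of steps of a certificate is*

1. *$\Omega(v)$ and $O(v+\alpha(n))$ for unrestricted proofs from $F$;*
2. *$\Theta(v+\log^*n)$ for term-based proofs from $F^\pi$.*

*Proof.* The upper bounds are Theorem 1. The terms $\langle x_1,\langle x_2,\dots\langle x_m,y\rangle\dots\rangle\rangle$ and $L_m(y)$ have size $O(m)$ and $m+1$ variables, and their unifier has $m$ bindings. Theorem 2 with $m=\Theta(v)$ gives $\Omega(v)$. Theorem 3 with $m=\Theta(n)$ gives $\Omega(\log^*n)$ with two variables. ∎

## 6 Conclusions

In the setting of Section 2, the worst-case number of steps needed to certify unification is proportional to the number of variables, up to an additive $O(\alpha(n))$. For the two-variable lists of the introduction, term-based certificates with selectors need $\Theta(\log^*n)$ steps. Unrestricted certificates need only $O(\alpha(n))$ steps, even without selectors.

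*Related work.* The closest work is [2], together with its extension to antiunification [3]. In both, the certificate grows with the run of the algorithm. Kurucz, Bereczky and Horpácsi [11] mechanise the derivability of the equivalence in applicative ML, again by following the unification rules. We know of no published bound on the least number of steps of such certificates that is sublinear in the size of the terms.

The number of proof lines is a classical measure [10, 16], and Buss [5] studies it for systems with all tautologies as axioms. Several ingredients of our upper bound are known. Yukami [20] showed that one equality replacement in a self-similar expression can do the work of many. Tower-sized speed-ups are due to Statman [18] and Orevkov [15], and Lemma 2 is the usual cut shortening behind such results [6, 16]. Long disjunctions and tautologies are a source of induction in axiomatic theories of truth [8, 19], where hierarchies are also indexed by disjunctions. Our contributions on this side are the iteration in Lemma 3, which passes from towers to the Ackermann hierarchy without an induction axiom, and the treatment of arbitrary terms in Lemma 6.

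Lemma 9 adapts the epsilon substitution method [1, 9]. Moser and Zach [14] and Miyamoto and Moser [13] prove tower bounds on Herbrand complexity in terms of the number of critical formulas.

*Future work.* For fixed $v$, we have no lower bound for unrestricted certificates that grows with $n$. We therefore do not know whether $\alpha(n)$ can be replaced by a slower function or by a constant.

Our upper bounds need R1 and R7 as single steps. The paper [2] also presents propositional reasoning by three axiom schemas. Our lower bounds apply to that presentation, but the construction of short certificates does not. It also does not cover later ML systems in which equality elimination is a derived rule [7]. Determining the optimal number of steps there, and for many-sorted signatures, is a natural next problem.
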